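\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{The Range of a Deep Random ReLU Network:\\ How Much of the Data Survives?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two quantities measure the complexity of data in the theory of random networks: (i) the Gaussian mean width; and (ii) the covering number. In this work we determine what depth does to both, for ReLU networks with Gaussian weights, width $m$ and depth $L\le\sqrt{m/\log m}$. For every data set, in any dimension, the expected mean width of the normalized output is, up to absolute constants and a negligible additive term, the smaller of its infinite-width value and $\sqrt m/L^{3/2}$. For the range of the network we find the metric entropy together with its leading constant. If the input dimension is at least $m$, then the logarithm of the covering number at radius $e^{-s}/L$ is asymptotic to $\frac{mL}{4}(\frac{2s}{L}-1+e^{-2s/L})$ as $s\to\infty$ with $s=O(L)$. This is $ms^2/2L$ when $s\ll L$. The analysis connects deep networks with the Wills functional of convex geometry.
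\end{abstract}

\section{Introduction}

Deep neural networks (DNN) with random weights are the starting point of training, and they show what an architecture does to data before anything is learned. Giryes, Sapiro and Bronstein studied them with the tools of compressed sensing \cite{GSB}. Their guarantees for one layer depend on the Gaussian mean width $\omega(K)$ of the data set $K$. To iterate these guarantees they argue, through covering numbers, that for low-dimensional models each layer multiplies the mean width by at most about $1+\omega(K)/\sqrt m$. They then use covering numbers to estimate the size of a representative training set.

Such an estimate grows exponentially with the depth and gives no information on how much complexity is lost. In this work we ask for the actual values: what are the mean width and the covering number of the data after $L$ layers? We first review the closest earlier studies.

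Gulcu and Gungor corrected the distance formula of \cite{GSB}, showing that a layer contracts large angles more than small ones \cite{GG}. Dirksen \emph{et al.} proved uniform distance estimates for a layer with random biases \cite{DGJS}. Dittmer \emph{et al.} followed the mean width numerically through trained networks \cite{DKM}.

Cho and Saul computed the infinite-width kernel \cite{CS}, under which angles decay like $3\pi/L$ \cite{HDR}. Jakub and Nica studied the angle of a fixed pair at finite width \cite{JN}. Hanin and Nica showed that, at one fixed input, a ReLU network behaves like a linear network with dropout \cite{HN}.

Estimates that hold for all inputs at once typically need a much larger width. Dirksen \emph{et al.} determined the Lipschitz constant on $\R^n$ when $m\gtrsim nL^6\log(eL)$ \cite{DFG}. Matzberger and Prochno determined the cost of depth for recovery from noisy outputs \cite{MP}. Their theorem for a compressive first layer takes the later layers wider than the first by a factor $L^3\log(eL)$. For widths proportional to $n$ and fixed depth, Stojnic bounded injectivity thresholds by Gaussian min-max comparisons and their exponential versions \cite{St}.

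\subsection{Contributions}

We prove three results, none of which restricts the dimension of the data from above.

In Section~\ref{sec:one} we show that a layer never increases the expected mean width, whatever the set and the number of neurons.

In Section~\ref{sec:all} we give matching upper and lower bounds on the mean width at depth $L$, for each individual data set. Finite width has a single effect: it truncates the infinite-width value at $\sqrt m/L^{3/2}$.

In Section~\ref{sec:cover} we compute the metric entropy of the range of the network, with the sharp constant. Between the relative scales $1$ and $e^{-L}$ it grows like the square of a logarithm, whereas the Sudakov bound used in \cite{GSB} grows like a power. Section~\ref{sec:conc} lists what remains open.

The main new tool is a one-layer inequality for the Wills functional (Proposition~\ref{p:wills}). It builds on Gordon's comparison theorem \cite{Go} and on Mourtada's metric theory of this functional \cite{Mo}.

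\section{Mean Width in a Single Layer}\label{sec:one}

Let $A_1\in\R^{m\times n}$ and $A_2,A_3,\ldots\in\R^{m\times m}$ be independent matrices with i.i.d.\ standard normal entries, and let $\rho(t)=t_+$ act element-wise. The network is
\[
h_0(x)=x,\qquad h_l(x)=\sqrt{2/m}\,\rho(A_lh_{l-1}(x)).
\]
Throughout, $g$ and $z$ are fresh standard Gaussian vectors, $c,C$ are positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. Write $\osc F=\sup F-\inf F$ and
\[
\omega_p(K)=\Big(\E_g\big(\osc_{x\in K}\ip{g}{x}\big)^p\Big)^{1/p},\qquad \omega_p(\emptyset)=0.
\]
Then $\omega=\omega_1$ is the Gaussian mean width of \cite{GSB}. The gain of a layer at one point has the law of $R=\sqrt{2/m}\norm{\rho(z)}$, $z\in\R^m$. We have $\E R^2=1$, and $R^p\le e^{p(R^2-1)/2}$ gives
\begin{equation}\label{eq:R}
\E R^p\le e^{Cp^2/m},\qquad 1\le p\le m/4.
\end{equation}

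\begin{thm}\label{t:one}
For all $m,n$, every bounded $K\subset\R^n$ and every $p\ge1$,
\[
\E\,\omega_p(h_1(K))^p\le \E R^p\cdot\omega_p(K)^p .
\]
In particular, $\omega(h_l(K))$ is a supermartingale in $l$.
\end{thm}

{\it Proof:} For bounded functions $F,G$ on a common set,
\begin{equation}\label{eq:osc}
\osc(F\vee G)^p+\osc(F\wedge G)^p\le(\osc F)^p+(\osc G)^p .
\end{equation}
Indeed, $\osc(F\vee G)$ is at most the larger supremum minus the larger infimum, and $\osc(F\wedge G)$ is at most the smaller supremum minus the smaller infimum. These two bounds add up to $\osc F+\osc G$, and neither exceeds $\max(\osc F,\osc G)$. Convexity gives \eqref{eq:osc}.

Let $a_i$ be the rows of $A_1$ and $t_i(x)=g_i\ip{a_i}{x}$. The measure-preserving flip $(g_i,a_i)\mapsto(-g_i,-a_i)$ switches $g_i\rho(\ip{a_i}{x})$ between $t_i\vee0$ and $t_i\wedge0$. Apply \eqref{eq:osc} with $G$ the sum of the other terms of $\sum_jg_j\rho(\ip{a_j}{x})$ and $F=G+t_i$. It shows that the $p$-th moment of the oscillation does not decrease when the $i$-th term is replaced by $\varepsilon_it_i$, with $\varepsilon_i$ an independent fair bit. After $m$ replacements the sum is $\ip{\sum_i\varepsilon_ig_ia_i}{x}$, and $\sqrt{2/m}\sum_i\varepsilon_ig_ia_i$ has the law of $Rg$. \hfill$\Box$

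Equality holds for $K=\{0,x\}$. Replacing one term at a time is the method behind the contraction principle \cite{LT}, which would lose a factor $\sqrt2$ per layer here. The theorem extends the one-input dropout identity of \cite{HN} to an inequality for sets.

\section{Mean Width in the Entire Network}\label{sec:all}

As in \cite{GSB}, we now place the data on the sphere. For a set $S$ of unit vectors put
\[
S_l=\{h_l(x)/\norm{h_l(x)}:\ x\in S,\ h_l(x)\neq0\}.
\]
An infinitely wide layer maps unit vectors at distance $d=2\sin(\theta/2)$ to unit vectors at distance $D(d)$, where \cite{CS,GG}
\begin{equation}\label{eq:D}
D(d)^2=d^2-\tfrac2\pi(\sin\theta-\theta\cos\theta),\qquad \chi(d):=\log\frac{d}{D(d)}\asymp d\quad(0<d\le2).
\end{equation}
Let $K_L^\infty$ be the image of $K$, in a Hilbert space, after $L$ such layers. Its mean width is the supremum over its finite subsets.

\begin{thm}\label{t:width}
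Let $m\ge C$ and $1\le L\le\sqrt{m/\log m}$. For every $n$ and every $K\subset\mathbb S^{n-1}$,
\[
c\,\mathcal M\le\E\,\omega(K_L)\le C\,\mathcal M+e^{-\sqrt m},\qquad
\mathcal M=\min\Big\{\omega(K_L^\infty),\ \frac{\sqrt m}{L^{3/2}}\Big\}.
\]
Moreover, $\omega(K_L)\le C\sqrt m\,L^{-3/2}$ with probability at least $1-Cm^{-2}$.
\end{thm}

The proof appears in Appendix~\ref{app:width}. It also shows how to read $\omega(K_L^\infty)$ from the input. Divide $K$ into the $N$ Voronoi cells $P^i$ of a maximal $r$-separated subset, where $r=c_0/L$ and $c_0$ is a small absolute constant. Then
\begin{equation}\label{eq:Xi}
\omega(K_L^\infty)\asymp\Xi:=\max_i\omega(P^i)+r\sqrt{\log N}.
\end{equation}
Two examples show that sets of equal mean width can have different fates.

\paragraph{Subspaces} For the unit sphere of a subspace of dimension $k\ge2$,
\[
\E\,\omega(K_L)\asymp L^{-1}\sqrt{\min\{k\log(2L),\ m/L\}}.
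\]
Typical distances at depth $L$ are of order $1/L$, so the quantity under the root is the effective dimension. It first rises with the depth and then falls like $m/L$.

\paragraph{Small perturbations} For a set of diameter at most $1/L$, such as a small cap in a high dimension, $\omega(K_L^\infty)\asymp\omega(K)$. Its mean width keeps its order until $L\asymp(m/\omega(K)^2)^{1/3}$, and decays afterwards.

\section{Covering Numbers and Training Set Size}\label{sec:cover}

Let $N_\epsilon(S)$ be the least number of Euclidean balls of radius $\epsilon$ that cover $S$, and put
\[
\Phi(\kappa)=\tfrac14\big(2\kappa-1+e^{-2\kappa}\big)=\tfrac12\kappa^2+O(\kappa^3).
\]

\begin{thm}\label{t:cover}
Fix $\bar\kappa>0$ and let $C$ depend only on $\bar\kappa$. Suppose that $L\le\sqrt{m/\log m}$, $C\le s\le\bar\kappa L$ and $\epsilon=e^{-s}/L$. For every $n$ and $K\subset\mathbb S^{n-1}$, with probability at least $1-C/m$,
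\[
\log N_\epsilon(K_L)\le\big(1+Cs^{-1/2}\big)\,mL\,\Phi(s/L).
\]
If $K=\mathbb S^{n-1}$ and $n\ge m$, then with the same probability
\[
\log N_\epsilon(K_L)\ge\big(1-Cs^{-1}\big)\,mL\,\Phi(s/L).
\]
\end{thm}

We prove this in Appendix~\ref{app:cover} and discuss its meaning here. Following \cite{GSB}, call a training set representative if its features form a cover of the features of the data. At relative resolution $\varepsilon=L\epsilon$, Sudakov's inequality and Theorem~\ref{t:width} bound the required size by $\exp(Cm/L\varepsilon^2)$. For $1\ll\log(1/\varepsilon)\ll L$, the true worst-case size is
\[
\exp\Big((1+o(1))\,\frac{m}{2L}\,\log^2\frac1\varepsilon\Big),
\]
however large the input dimension is. This counts distinguishable outputs; it is not a generalization bound.

{\bf Remark 1} \emph{The formula has a simple interpretation, which the proof does not use. A product of normalized Gaussian matrices of size $m/2$ has Lyapunov exponents close to $\frac12\log(1-2j/m)$ \cite{Ne}, and}
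\begin{equation}\label{eq:lyap}
m\Phi(\kappa)=\int_0^{q}\Big(\kappa+\frac12\log\Big(1-\frac{2j}m\Big)\Big)dj,\qquad q=\frac m2(1-e^{-2\kappa}).
\end{equation}
\emph{To first order, the union of all the linear pieces of the network therefore has the entropy of one ellipsoid, with semi-axes $L^{-1}(1-2j/m)^{L/2}$.}

\section{Discussion and Conclusion}\label{sec:conc}

We have shown that a random ReLU network keeps the mean width predicted by its infinite-width limit, up to a capacity of $m/L$ effective dimensions, and we have counted the outputs it can distinguish at finer resolutions.

The restriction $L\le\sqrt{m/\log m}$ comes mainly from a factor $Cm$ lost in each layer in Proposition~\ref{p:wills}. We expect Theorems~\ref{t:width} and~\ref{t:cover} to have analogues for all $L=o(m)$, but have not proved this. The constants in Theorem~\ref{t:width} are not identified, and biases, convolutions and trained weights are not treated.

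\appendices
\section{Auxiliary Propositions}\label{app:aux}

Mean widths and packing numbers are monotone limits along finite sets increasing to a dense subset. We therefore take all data sets finite, except in the lower bound of Theorem~\ref{t:cover}. We take $m$ large, and use the following known facts.

(F1) A $1$-Lipschitz map does not increase $\omega$ (Sudakov--Fernique). A set of $N$ points at mutual distances at least $r$ has $\omega\ge cr\sqrt{\log N}$ (Sudakov). In particular, $\diam S\le C\omega(S)$ \cite{LT}.

(F2) By Gaussian concentration \cite{LT}, $\omega_p(S)\asymp\Omega_p(S):=\omega(S)+\sqrt p\diam S$. If $S$ is a union of $N$ sets $P^i$, then $\omega(S)\le\max_i\omega(P^i)+C\diam(S)\sqrt{\log N}$.

(F3) With $\varphi$ the standard Gaussian density, the Wills functional is
\[
\W(S)=\int\sup_{x\in S}\varphi(y-x)\,dy=\E\exp\sup_{x\in S}\big(\ip gx-\norm x^2/2\big).
\]
A $1$-Lipschitz map does not increase $\W$ \cite[Theorem 4.1]{Mo}. Also $\log\W(S)\le\omega(S)/2$, by McMullen's inequality \cite{Mc,Mo} for the convex hull.

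(F4) (Gordon \cite{Go}.) Let $X_{ij},Y_{ij}$ be centered Gaussian arrays with $\E X_{ij}X_{lk}\ge\E Y_{ij}Y_{lk}$, with equality when $i=l$. Then $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(Y_{ij}+c_{ij})$, for any constants $c_{ij}$.

The first two propositions follow pairs and small sets. In both, $1\le T\le m$ and $1\le p\le c_1m$, where $c_1\le1/4$ is a small absolute constant.

\begin{prop}\label{p:pair}
Let $x\ne y$ be unit vectors, $d_t$ the distance between their normalized images at depth $t$, and $\Lambda=C\sqrt{pT/m}$. With probability at least $1-Ce^{-p}$, for all $t\le T$,
\begin{gather}
\big|\log\norm{h_t(x)}\big|\le\Lambda,\qquad\Big|\log\frac{d_t}{d_0}+\sum_{j<t}\chi(d_j)\Big|\le\Lambda,\label{eq:pair}\\
ce^{-2\Lambda}\min(d_0,1/t)\le d_t\le Ce^{2\Lambda}\min(d_0,1/t).\label{eq:pair2}
\end{gather}
At infinite width, \eqref{eq:pair2} holds with $\Lambda=0$.
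\end{prop}

{\it Proof:} Put $X=h_1(x)$, $Y=h_1(y)$, $D=D(d_0)$ and
\[
v=\big(\norm{X-Y}^2/D^2-1,\ \norm X^2-1,\ \norm Y^2-1,\ (\norm X^2-\norm Y^2)/D\big).
\]
Since $\rho$ is $1$-Lipschitz and $D\asymp d_0$, this is an average of $m$ i.i.d.\ centered vectors of bounded subexponential norm. On $\norm v\le1/2$, both $\log\norm X=\frac12\log(1+v_2)$ and
\[
\log\frac{d_1}{D}=\frac12\log\frac{1+v_1-v_4^2/(\sqrt{1+v_2}+\sqrt{1+v_3})^2}{\sqrt{(1+v_2)(1+v_3)}}
\]
have the form $G(v)=\ell(v)+O(\norm v^2)$ with $\ell$ linear. Bernstein's bounds give $\PP(\norm v>u)\le Ce^{-cmu^2}$ for $u\le1$ and $\E e^{a\ell(v)}\le e^{Ca^2/m}$ for $|a|\le cm$. By H\"older's inequality,
\[
\E[e^{aG(v)};\norm v\le1/2]\le e^{Ca^2/m},\qquad 1\le|a|\le cm.
\]
By homogeneity, the same holds in each layer given the previous ones. Apply the maximal inequality, with $a=\pm\sqrt{pm/T}$, to the resulting supermartingales, killed when $\norm v>1/2$. Killing has probability at most $CTe^{-cm}\le Ce^{-p}$. This proves \eqref{eq:pair}.

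Let $\Sigma_t=\sum_{j<t}\chi(d_j)$. By \eqref{eq:D}, $e^{\Sigma_{t+1}}-e^{\Sigma_t}\asymp e^{\Sigma_t}d_t$, and $e^{\Sigma_t}d_t\in[e^{-\Lambda}d_0,e^{\Lambda}d_0]$. Thus $1+ctd_0e^{-\Lambda}\le e^{\Sigma_t}\le1+Ctd_0e^{\Lambda}$, which gives \eqref{eq:pair2}. \hfill$\Box$

\begin{prop}\label{p:small}
Let $\Gamma=\exp(C(1+pT/m))$, and let $S$ be a set of unit vectors with $\Gamma\Omega_p(S)\le\sqrt p$. With probability at least $1-Ce^{-p}$, for all $t\le T$ and $x\in S$,
\[
\Gamma^{-1}\le\norm{h_t(x)}\le\Gamma,\qquad\Omega_p(h_t(S))\le\Gamma\Omega_p(S),\qquad\Omega_p(S_t)\le\Gamma\Omega_p(S).
\]
\end{prop}

{\it Proof:} By Theorem~\ref{t:one} and \eqref{eq:R}, $e^{-Cp^2t/m}\omega_p(h_t(S))^p$ is a supermartingale. The maximal inequality and (F2) give $\Omega_p(h_t(S))\le\Gamma_0\Omega_p(S)$, with $\Gamma_0$ of the same form as $\Gamma$. By \eqref{eq:pair}, we may also assume that one point of $S$ has images of norm in $[\Gamma_0^{-1},\Gamma_0]$. Take $\Gamma\ge2\Gamma_0^2$. Then $\diam h_t(S)\le1/2\Gamma_0$, so all norms lie in $[1/2\Gamma_0,2\Gamma_0]$. Normalization is $2\Gamma_0$-Lipschitz there, and (F1) applies. \hfill$\Box$

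Next is a form of Gordon's theorem and of his escape argument.

\begin{prop}\label{p:gordon}
Let $S$ be a set of unit vectors. For every $\lambda$-Lipschitz $f:\R^m\to\R$, every $V\subset\R^m$ and every $d>\omega(S)/2$,
\begin{align}
\E\max_{x\in S}e^{f(A_1x)}&\le\W(\lambda S)\,\E e^{f(z)},\label{eq:gor}\\
\PP(A_1S\cap V\ne\emptyset)&\le2\,\PP(\dist(z,V)\le d)^{1-\omega(S)/2d}.\label{eq:esc}
\end{align}
\end{prop}

{\it Proof:} We have $f(w)=\sup_v\min_{\norm u=1}[f(v)+\lambda\ip u{w-v}]$. Take $i=(x,v)$, $j=u$, $X_{ij}=\ip u{A_1x}+\gamma$ and $Y_{ij}=\ip uz+\ip gx$, where $\gamma$ is an independent standard normal. The covariances differ by $(1-\ip u{u'})(1-\ip x{x'})$. By (F4) and finite approximation, $\max_xf(A_1x)+\lambda\gamma$ is stochastically smaller than $f(z)+\lambda\max_x\ip gx$. Exponentiating gives \eqref{eq:gor}.

Now let $f=-\lambda\dist(\cdot,V)$ and $\pi_0=\PP(\dist(z,V)\le d)$. By (F3), the left side of \eqref{eq:esc} is at most $e^{\lambda\omega(S)/2}(\pi_0+e^{-\lambda d})$. Choose $e^{-\lambda d}=\pi_0$. \hfill$\Box$

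For $0<\eta\le1$ we consider two properties of a layer with input set $S$:
\begin{itemize}
\item[(R1)] $\norm{h_1(x)}\ge e^{-\eta}$ for all $x\in S$;
\item[(R2)] every $x\in S$ activates at most $(1+\eta)m/2$ neurons.
\end{itemize}
Outside an event of probability $Ce^{-c\eta^2m}$, we have $\sqrt{2/m}\norm{\rho(z)}\ge1-\eta/4$, and at most $(1/2+\eta/4)m$ coordinates of $z$ exceed $-\eta/4$. Then $z$ is at distance at least $c\eta\sqrt m$ from the pre-activations violating (R1), and at least $(\eta/4)^{3/2}\sqrt m$ from those violating (R2). Hence \eqref{eq:esc} gives, with probability at least $1-Ce^{-c\eta^2m}$,
\begin{equation}\label{eq:reg}
\text{(R1) if }\omega(S)\le c\eta\sqrt m,\qquad\text{(R1) and (R2) if }\omega(S)\le c\eta^{3/2}\sqrt m .
\end{equation}

The following proposition bounds the entropy needed to refine the resolution by a factor $e^\kappa$ in each layer.

\begin{prop}\label{p:wills}
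Let $S$ be a set of unit vectors, $\lambda,\kappa>0$ and $0<\eta\le1$. Then
\[
\E\big[\W(\lambda e^{(\kappa-\eta)T}S_T);\G\big]\le J^T\,\W(\lambda S)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\G$ is the event that layer $t$ satisfies (R1) on $S_{t-1}$ for all $t\le T$, $\kappa\le c$, and $J=Cm\,e^{Cm\kappa^2}$.
\item[(b)] $\G$ requires (R2) as well; $\eta\le\beta\kappa$ and $\lambda^2\ge m/\beta^2\kappa$ for some $\beta\le c$; and $J=Cm\,e^{m\Phi(\kappa)+C\beta m\kappa^2}$. Here $c,C$ depend on an upper bound for $\kappa$.
\end{itemize}
\end{prop}

{\it Proof:} It suffices to treat $T=1$ and iterate; in (b) the successive values of $\lambda$ increase, so the hypothesis persists. The map $y\mapsto e^{-\eta}y/\norm y$ is $1$-Lipschitz on $\norm y\ge e^{-\eta}$. By (F3), on $\G$ we may therefore replace $\lambda e^{\kappa-\eta}S_1$ by $\mu\rho(A_1S)$, where $\mu=e^\kappa\lambda\sqrt{2/m}$.

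{\bf Reduction to one neuron:} Let $U=\R^m$ in (a). In (b), let $U$ be the set of vectors with at most $(1+\eta)m/2$ positive coordinates. The function
\[
f_y(w)=\sup_{v\in U}\big[\log\varphi(y-\mu\rho(v))-\lambda\norm{v-w}\big]
\]
is $\lambda$-Lipschitz and dominates $\log\varphi(y-\mu\rho(w))$ on $U$. Integrating \eqref{eq:gor} over $y$, we see that it is enough to bound $J_0=\E\int e^{f_y(z)}dy$ by $J$.

Put $\tau=\lambda/\mu$, so that $\tau^2=me^{-2\kappa}/2$, and $d=\mu\norm{v-z}$. Rounding $d/\tau$ up to some $a\in\{1/m,2/m,\ldots\}$ gives $\tau d\ge d^2/2a+a\tau^2/2-1/4$. Let $\sigma=1$ in (a) and $\sigma=(1+a)^{-1/2}$ in (b). On $U$ we have $\sigma^{\#\{i:v_i>0\}-(1+\eta)m/2}\ge1$. After inserting this factor, the supremum and the integral split over the coordinates:
\begin{equation}\label{eq:J}
J_0\le2\sum_a e^{-a\tau^2/2}\,\sigma^{-(1+\eta)m/2}\,\big(\E I(\mu z_1)\big)^m,\qquad
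I(b)=\int_\R\sup_t\sigma^{1_{t>0}}e^{-(t-b)^2/2a}\varphi(y-t_+)\,dy .
\end{equation}
We use the identity $\sup_te^{-(t-b)^2/2a}\varphi(y-t)=\sqrt{1+a}\,\varphi_{1+a}(y-b)$, where $\varphi_{1+a}$ is the $N(0,1+a)$ density.

{\bf Case (a):} For a level $\ell>0$, consider the ellipse of points $(t,u)$ with $e^{-(t-b)^2/2a}\varphi(u)>\ell$. The superlevel sets of the integrands of $I(b)$ and $I(-b)$ have lengths $\osc(u+t\vee0)$ and $\osc(u+t\wedge0)$, the oscillations being over this ellipse. By \eqref{eq:osc}, their sum is at most $\osc(u+t)+\osc u$. Integrating over $\ell$ yields $I(b)+I(-b)\le\sqrt{1+a}+1$. Hence $\log\E I\le a/4-c\min(a^2,a)$. Since $a\tau^2/2\ge ma(1-2\kappa)/4$, the term of index $a$ in \eqref{eq:J} is at most $\exp(m\kappa a/2-cm\min(a^2,a))$. For $\kappa\le c$, these terms sum to at most $Cm\,e^{Cm\kappa^2}$.

{\bf Case (b):} We claim that $I(b)\le1+(1-\sigma)e^{-b^2/2a}$. For $b\ge0$, the integrand is at most the larger of $\varphi_{1+a}(y-b)$ and $e^{-b^2/2a}\varphi(y)$. The first is at least $\sigma$ times the second, which proves the claim. For $b<0$, use $(t-b)^2\ge t^2+b^2$ for $t>0$. The integrand is at most the larger of $\varphi(y)$ and $e^{-b^2/2a}\varphi_{1+a}(y)$, and $\int(\varphi_{1+a}-\varphi)_+\le1-\sigma$ because $\varphi_{1+a}\ge\sigma\varphi$. The claim follows again.

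Thus $\E I\le1+(1-\sigma)\sqrt a/\mu$, where $1/\mu\le\beta\sqrt\kappa$. The logarithm of the term of index $a$, divided by $m$, is at most
\[
\tfrac14\big[\log(1+a)-ae^{-2\kappa}\big]+\beta\big[\kappa a+\min(a,1)\sqrt{a\kappa}\big].
\]
The first summand equals $\Phi(\kappa)+\frac14[\log(1+x)-x]$, with $x=(1+a)e^{-2\kappa}-1$. If $a\le2(e^{2\kappa}-1)$, the total is at most $\Phi(\kappa)+C\beta\kappa^2$. Otherwise $x\ge ca$ and $\kappa\le C\min(a,1)$, so the total is at most $\Phi(\kappa)-(c-C\beta)\min(a^2,a)$. Summing over $a$ completes the proof. \hfill$\Box$

Finally, we need one direction of \cite[Theorem 4.2]{Mo}, with leading constant one in the entropy.

\begin{prop}\label{p:part}
If $\log\W(S)\le H$ and $H\ge1$, then every $C\sqrt H$-separated subset of $S$ has at most $3e^H$ points. Moreover, $S$ splits into at most $3e^H$ cells of diameter at most $C\sqrt H$ and mean width at most $CH$.
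\end{prop}

{\it Proof:} Let $r^2=2H+6$, and suppose that $N=\lceil3e^H\rceil$ points are $2r$-separated. A standard Gaussian centered at one of them lies in its Voronoi cell with probability at least $1-Ne^{-r^2/2}>1/2$. Hence $\W(S)\ge N/2>e^H$, a contradiction. A Voronoi cell $P\subset S$ of a maximal $2r$-separated subset lies within $2r$ of its center. Translating the center to the origin, Jensen's inequality gives $\omega(P)/2-2r^2\le\log\W(P)\le H$. \hfill$\Box$

\section{Proof of Theorem~\ref{t:width}}\label{app:width}

The proof has four parts. The first bounds the mean width of sets below the capacity, the second halves the mean width of a general set, the third iterates this, and the last gives the lower bound.

In parts 1 and 4 we put $p=c_1m/4L$ and use the notation of \eqref{eq:Xi}, so that $r\sqrt p\asymp\sqrt mL^{-3/2}$. By \eqref{eq:pair2}, a distance $d$ in $K$ becomes a distance of order $\min(d,r)$ in $K_L^\infty$. Hence (F1) and (F2) give \eqref{eq:Xi}, and also $\Xi\le C\omega(K)$.

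\medskip\noindent{\bf 1. Sets below the capacity.} Suppose that $\Xi\le r\sqrt p$. Then $N\le e^p$ and $\Omega_{4p}(P^i)\le5r\sqrt p$. Apply Proposition~\ref{p:pair} to all pairs of centers and Proposition~\ref{p:small} to all cells, with parameter $4p$. Here $\Lambda,\Gamma\le C$, so the latter applies if $c_0$ is small. By (F2), on an event $\G$ of probability at least $1-Ce^{-p}$, all of $h_L(K)$ has norm at least $c$, and
\begin{equation}\label{eq:below}
\diam K_L\le C/L,\qquad\omega(K_L)\le C\sqrt mL^{-3/2}.
\end{equation}
On $\G$ we also have $\omega(K_L)\le C\max_i\omega(h_L(P^i))+CL^{-1}\sqrt{\log N}$. With $q=1+\log N$, Theorem~\ref{t:one} and \eqref{eq:R} give
\[
\E\max_i\omega(h_L(P^i))\le N^{1/q}e^{CqL/m}\max_i\omega_q(P^i)\le C\,\Xi .
\]
Since $\omega(K_L)\le2\sqrt m$ always and $p\ge c\sqrt{m\log m}$, we get $\E\,\omega(K_L)\le C\Xi+e^{-\sqrt m}$.

\medskip\noindent{\bf 2. Halving.} We claim that there are absolute constants $B,\delta_0$ with the following property.

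\emph{If $B^8\sqrt{\log m/m}\le\delta\le\delta_0$ and $\omega(S)\le\delta^{3/2}\sqrt m$, then $\omega(S_T)\le(\delta/2)^{3/2}\sqrt m$ with probability at least $1-Cm^{-3}$, for some $T=T(\delta)\le4B^8/\delta$.}

Put $H=m\delta$, so that $\omega(S)\le\delta\sqrt H$. We choose $B$ large and then $\delta_0$ small; the constants in the estimates below depend on neither. Each step is conditional on the layers already used, and we restart the layer count after steps (i) and (ii). Propositions~\ref{p:pair} and~\ref{p:small} are always used with a parameter at least $c\sqrt m$, so their exceptional events are negligible.

{\it (i) Making the diameter small.} Part 1 applies at depth $\lfloor c/\delta\rfloor$, because $\Xi\le C\omega(S)$. By \eqref{eq:below}, after these layers the set, again called $S$, has $\diam S\le C\delta$ and $\omega(S)\le C\delta\sqrt H$.

{\it (ii) Splitting.} Let $T_1=\lceil B^8/\delta\rceil\le2\sqrt{m/\log m}$. Proposition~\ref{p:small} with parameter $m/T_1$ gives, for $t\le T_1$,
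\[
\omega(S_t)\le C\delta\sqrt H,\qquad\diam S_t\le CB^4\delta .
\]
By \eqref{eq:reg}, with probability at least $1-Cm^{-3}$ all these layers satisfy (R1) with $\eta=C/T_1$. Use Proposition~\ref{p:wills}(a) with $\lambda=\sqrt H/\delta$ and $\kappa=B^4/T_1$. We have $\log\W(\lambda S)\le CH$ by (F3), $T_1m\kappa^2\le H$, and $T_1\log(Cm)\le CH$. Markov's inequality gives $\log\W(e^{B^4-C}\lambda S_{T_1})\le CH$ outside a further event of probability $e^{-H}$. By Proposition~\ref{p:part}, $S_{T_1}$ splits into at most $e^{CH}$ cells $P$ with
\[
\Omega_H(P)\le Ce^{-B^4}\delta\sqrt H .
\]

{\it (iii) Returning.} Let $T_2=\lceil B^3/\delta\rceil$. Mark a point in each cell, and call one of these points $x_0$. Apply Proposition~\ref{p:small} to each cell and Proposition~\ref{p:pair} to each pair formed by $x_0$ and another marked point. Use a parameter $CH$ large enough for a union bound. Then $\Gamma\le e^{CB^3}$ and $\Lambda\le CB^{3/2}$. For large $B$, every cell satisfies
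\begin{equation}\label{eq:cells}
\Omega_H(P_t)\le\delta\sqrt H/B,\qquad t\le T_2 .
\end{equation}
If some pair had $d_t>\delta/B$ for all $t\le T_2$, then \eqref{eq:D}, \eqref{eq:pair} and $d_0\le CB^4\delta$ would give $cB^2\le CB^{3/2}+\log(CB^5)$. This is false for large $B$. So each marked point comes within $\delta/B$ of the image of $x_0$ at some time $t\le T_2$.

{\it (iv) Merging.} Let $G^t$ be the normalized image at time $t$ of $x_0$ and of all cells whose marked points are then within $\delta/B$ of it. This set is determined by the first $t$ layers. On the event \eqref{eq:cells}, it has diameter at most $4\delta/B$, and (F2) gives
\[
\Omega_H(G^t)\le C\delta\sqrt H/B .
\]
Whenever $G^t$ satisfies this bound, apply Proposition~\ref{p:small} to it and to the remaining $T_2-t$ layers, with parameter $p'=m/T_2\le H$. Here $\Gamma\le C$, and the hypothesis holds for small $\delta_0$. The image of $G^t$ at time $T_2$ thus has $\Omega_{p'}\le C\delta\sqrt H/B$. These $T_2+1\le e^{p'}$ images share a point and, by (iii), cover the final set. By (F2), that set has mean width at most $C\delta\sqrt H/B$. Taking $B\ge2^{3/2}C$ proves the claim.

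\medskip\noindent{\bf 3. Arbitrary sets.} To start the iteration we need $\omega\le\delta_0^{3/2}\sqrt m$. Let $\epsilon_0=\delta_0^{3/2}/4$ and $\epsilon\in[\epsilon_0,1]$, and put
\[
V_g=\{v\in\R^m:\ \ip g{\rho(v)}>\epsilon\sqrt m\,\norm{\rho(v)}\}.
\]
Suppose that $\norm z\le2\sqrt m$, $v\in V_g$ and $\norm{v-z}\le2\sqrt m$. Let $y=\rho(v)$, $\mu=\ip gy/\norm y^2\ge\epsilon_0/4$, $\alpha=\arctan\mu$ and $w=z\cos\alpha+g\sin\alpha$. Maximizing each coordinate separately over $v_i>0$ and over $v_i\le0$ gives
\[
\epsilon^2m-\norm{v-z}^2\le2\mu\ip gy-\mu^2\norm y^2-\norm{v-z}^2\le\sum_i\Big[\big((w_i)_+^2-(z_i)_-^2\big)_+-(z_i)_+^2\Big].
\]
For fixed $\alpha$, the summands are i.i.d.\ with mean $-\E\min\{(w_1)_+^2,(z_1)_-^2\}$. This mean is continuous and negative on $[\arctan(\epsilon_0/4),\pi/2]$. The summands and their Lipschitz constants in $\alpha$ are bounded by $2(z_i^2+g_i^2)$. By Bernstein's inequality on a fixed finite grid, the sum is at most $-cm$ on the whole interval, with probability at least $1-Ce^{-cm}$. With this probability, therefore, $\dist(z,V_g)>(\epsilon+4\eta)\sqrt m$ for an absolute constant $0<\eta\le\epsilon_0$.

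Suppose that $\omega(S)\le2(\epsilon+3\eta)\sqrt m$. Applying \eqref{eq:esc} for each $g$, and then Jensen's inequality, we get $\PP(\max_{x\in S_1}\ip gx>\epsilon\sqrt m)\le Ce^{-cm}$. On the event $\omega(S_1)>2(\epsilon+\eta)\sqrt m$, concentration in $g$ makes the corresponding conditional probability at least $1/2$. So that event has probability at most $Ce^{-cm}$.

Every set has $\omega\le2\sqrt m$ after one layer. We can now lower $\epsilon$ by $2\eta$ per layer, and after a bounded number $L_0$ of layers we have $\omega\le4\epsilon_0\sqrt m=\delta_0^{3/2}\sqrt m$.

For bounded $L$ the last assertion of the theorem is trivial, so let $L\ge\max(2L_0,8B^8/\delta_0)$. Let $\delta_*$ be the last of $\delta_0,\delta_0/2,\ldots$ that is at least $8B^8/L$. Repeated halving reaches $\omega\le\delta_*^{3/2}\sqrt m\le C\sqrt mL^{-3/2}$ after $L'\le L_0+4B^8/\delta_*\le L$ layers in total, with probability at least $1-Cm^{-2}$. Apply this to the last $L'$ layers, with input $K_{L-L'}$. This proves the last assertion, and hence the upper bound in expectation when $\Xi>r\sqrt p$.

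\medskip\noindent{\bf 4. Lower bound.} By Proposition~\ref{p:pair} with parameter $4p$, any $\min(N,\lceil e^p\rceil)$ centers remain $cr$-separated at depth $L$ with probability at least $1/2$. By (F1),
\[
\E\,\omega(K_L)\ge cr\sqrt{\min(\log N,p)}.
\]
It remains to prove that $\E\,\omega(K_L)\ge c\min(\omega(P),r\sqrt p)$ for each cell $P$. Deleting a point from a subset of $P$ changes its mean width by at most $2r$. So some $S\subset P$ satisfies $\min(\omega(P),r\sqrt p)\le\omega(S)\le3r\sqrt p$. We show that $\E\,\omega(S_L)\ge c\,\omega(S)$. The constants below do not depend on $c_0$.

We follow the point that best matches a back-propagated vector, using Gaussian conditioning as in the study of adversarial examples \cite{MW}. Fix $x_0\in S$. Let $z_t,b_t$ be standard Gaussian vectors and $W_t$ standard Gaussian matrices, all independent. Let $I_t$ be the set of positive coordinates of $z_t$, and put
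\[
x_t=\frac{\rho(z_t)}{\norm{\rho(z_t)}},\qquad u_t=\frac{(b_t)_{I_t}}{\norm{(b_t)_{I_t}}},\qquad\Pi_t=\mathrm{Id}-x_tx_t^T,
\]
where a set in the subscript denotes restriction to its coordinates. If $I_t=\emptyset$, let $u_t=0$ and let $x_t$ be a fixed unit vector. Define
\[
A_t=z_tx_{t-1}^T+\big[u_tb_{t-1}^T+(\mathrm{Id}-u_tu_t^T)W_t\big]\Pi_{t-1}.
\]
Then $A_1,\ldots,A_t$ are independent standard Gaussian matrices, independent of $b_t$. Indeed, by induction the bracket is a standard Gaussian matrix given $A_1,\ldots,A_{t-1},z_t,b_t$. Note that $\Pi_th_t(x_0)=0$.

Let $y_0$ maximize $\ip{b_0}{\Pi_0x}$ over $x\in S$, and set
\[
y_t=h_t(y_0),\qquad\alpha_t=\ip{y_t}{x_t},\qquad\sigma_t=\norm{\Pi_ty_t},\qquad\beta_t=\ip{b_t}{\Pi_ty_t}.
\]
We have $|\beta_t|\le\osc_{h_t(S)}\ip{\Pi_tb_t}{\cdot}$ and $\sigma_t\le\diam h_t(S)$. Theorem~\ref{t:one}, with exponents $2$ and $p$, and Proposition~\ref{p:small} therefore give, for $t\le L$ and small $c_0$,
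\begin{equation}\label{eq:apriori}
\E\beta_t^2\le C\omega(S)^2\le Cr^2m,\qquad\E\sigma_t^2\le Cr^2,\qquad\PP(\alpha_t<c)\le Ce^{-p}.
\end{equation}
Condition on all variables with index below $t$, write $\alpha,\sigma$ for $\alpha_{t-1},\sigma_{t-1}$, and drop the index $t$. The conditional mean of $\beta_t$ is $M(\beta_{t-1})$, where
\[
M(\beta)=\sqrt{2/m}\;\E\ip{\Pi b}{\rho(v)},\qquad v=\alpha z+\beta u+\sigma\xi',\qquad\xi'=(\mathrm{Id}-uu^T)\xi,
\]
and $\xi$ is a fresh standard Gaussian vector. The flip $b\mapsto-b$ shows that $M(0)=0$. With $F=\{i\in I:v_i\le0\}$,
\[
M'(\beta)=\sqrt{2/m}\;\E\big[\norm{b_I}\,\ip{u-\ip uxx}{u-u_F}\big].
\]
The last inner product has modulus at most $1$, so $|M'|\le1$. For $I\ne\emptyset$, it differs from $1$ by at most $2\ip ux^2+2\norm{u_F}^2$.

Given $I$, the vector $u$ is uniform on the unit sphere of $\R^I$ and independent of $\norm{b_I}$ and $x$. So $\ip ux^2$ has mean $1/|I|$, and $\sum_i|u_i|^3$ has mean at most $C|I|^{-1/2}$. Given $I,b,\xi$, each $z_i$ with $i\in I$ has density at most $1$. For $\alpha>0$, the event $i\in F$ thus has conditional probability at most $(|\beta u_i|+\sigma|\xi_i'|)/\alpha$. Since $\sqrt{2/m}\,\E\norm{b_I}=\E R=1-O(1/m)$, we obtain
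\[
|M'(\beta)-1|\le C\Big(\frac1m+\frac{\sigma+|\beta|/\sqrt m}{\alpha}\Big),\qquad\alpha>0 .
\]
By \eqref{eq:apriori} and the Cauchy--Schwarz inequality,
\[
|\E\beta_t-\E\beta_{t-1}|\le C\omega(S)\big(r+1/m+e^{-p/2}\big).
\]
Also $\E\beta_0=\omega(\Pi_0S)/2\ge\omega(S)/2-C(\diam S)^2\ge(1/2-Cr)\omega(S)$. As $Lr=c_0$ is small, $\E\beta_L\ge\omega(S)/4$.

Outside an event of probability $Ce^{-p}$ we have $0<\norm{h_L}\le C$ on $S$, and then $\beta_L\le C\osc_{S_L}\ip{\Pi_Lb_L}{\cdot}$. The exceptional event contributes at most $C\omega(S)e^{-p/2}$ to $\E\beta_L$. Since $b_L$ is independent of the network, $\E\,\omega(S_L)\ge c\,\omega(S)$. \hfill$\Box$

\section{Proof of Theorem~\ref{t:cover}}\label{app:cover}

Constants may now depend on $\bar\kappa$. Note that $L\ge s/\bar\kappa$ is large and that $mL\Phi(s/L)\asymp ms^2/L$.

\medskip\noindent{\bf Upper bound:} Let $t_0=\lceil L/\sqrt s\rceil$ and $\eta=C\sqrt s/L\le1$. By Theorem~\ref{t:width} and \eqref{eq:reg}, with probability at least $1-C/m$ we have
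\[
\omega(K_t)\le C\sqrt m\,t_0^{-3/2}\le c\eta^{3/2}\sqrt m,\qquad t_0\le t\le L,
\]
and the layers $t_0+1,\ldots,L$ satisfy (R1) and (R2). Define $\kappa$ by $(\kappa-\eta)(L-t_0)=s+\sqrt s$, so that $s/L\le\kappa\le(1+Cs^{-1/2})s/L$.

Conditionally on $K_{t_0}$, Proposition~\ref{p:wills}(b) applies with $\lambda=\sqrt{mL}$ and $\beta=Cs^{-1/2}$. By (F3), $\log\W(\lambda K_{t_0})\le Cms^{3/4}/L$. Moreover $L\log(Cm)\le Cm/L$ and $0\le\Phi'(\kappa)\le\kappa$. By Markov's inequality, outside a further event of probability $e^{-m/L}$,
\[
\log\W\big(\lambda e^{s+\sqrt s}K_L\big)\le H:=mL\,\Phi(s/L)+Cms^{3/2}/L .
\]
Now $C\sqrt H/(\lambda e^{s+\sqrt s})\le Cse^{-\sqrt s}\epsilon\le\epsilon/2$. By Proposition~\ref{p:part}, every $\epsilon/2$-separated subset of $K_L$ has at most $3e^H$ points. This proves the bound, with centers in $K_L$.

\medskip\noindent{\bf Lower bound:} We use the energy method from the theory of projections \cite{Ma}. Put $\kappa=s/L$ and $q=\frac m2(1-e^{-2\kappa})\asymp ms/L$. Let $\nu$ be the law of $(\sqrt{1-\norm u^2},u,0)\in\mathbb S^{n-1}$, where $u$ is uniform in the ball of radius $1/L$ in $\R^{m-1}$. Let $x_0$ correspond to $u=0$. As $q\le m/2$,
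\begin{equation}\label{eq:en}
\iint\norm{x-y}^{-q}\,d\nu(x)\,d\nu(y)\le\frac{m-1}{m-1-q}\,L^q\le3L^q .
\end{equation}
Call $x$ \emph{good up to time $t$} if in each layer $j\le t$:
\begin{itemize}
\item $h_j(x)$ and $h_j(x_0)$ have norms in $[1/C,C]$ and angle at most $C/L$;
\item $x_0$ activates at least $(1/2-C'/L)m$ neurons, and $x$ activates all but $C'm/L$ of them.
\end{itemize}
Use Proposition~\ref{p:pair} with $p=c_1m/L$, and Hoeffding's inequality together with $m/L^2\ge\log m$. For suitable $C,C'$, each $x$ in the support of $\nu$ is good up to time $L$ with probability at least $1-C/m$. Hence, with probability at least $1-C/m$, the set $G$ of such points has $\nu(G)\ge1/2$.

Fix $x\ne y$ and condition on the first $t-1$ layers. Suppose that both points are good so far and have distinct images $X,Y$. Let $a_i$ be the rows of $A_t$, let $I$ be the set of neurons active on both $X$ and $Y$, and put
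\[
\xi_i=\frac{\ip{a_i}{X-Y}}{\norm{X-Y}},\qquad Q=\sum_{i\in I}\xi_i^2,\qquad\zeta=\frac{\norm{h_t(x)-h_t(y)}}{\norm{X-Y}}\ge\sqrt{2Q/m}.
\]
For $a>0$ let $Z_i=\sqrt{1+a}\,e^{-a\xi_i^2/2}$. It has mean one and is even in $a_i$, so $\E[Z_i-1;\ip{a_i}X>0]=0$. Therefore
\[
\E Z_i^{1_{i\in I}}=1+\E\big[1-Z_i;\ \ip{a_i}X>0\ge\ip{a_i}Y\big]\le1+\frac CL\min(a,1)\le(1+a)^{C/L}.
\]
For the middle step, project $a_i$ on a plane containing $X$ and $Y$. The event has probability at most $C/L$ and depends only on the direction of this projection. The length of the projection is independent of its direction and bounds $|\xi_i|$, while $1-Z_i\le\min(1,a\xi_i^2/2)$.

On the event $\G_t$ that both points are good up to time $t$, we have $|I|\ge(1/2-3C'/L)m$. Multiplying over the neurons gives
\[
\E[e^{-aQ/2};\G_t]\le(1+a)^{-k/2},\qquad k=(1/2-C/L)m .
\]
Integrate against $a^{q/2-1}da$, noting that $k-q\ge cm$. With $\Gamma$ now the Gamma function, the bound $(\log\Gamma)'(u)\ge\log(u-1)$ and \eqref{eq:lyap} yield
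\begin{align*}
\log\E[\zeta^{-q};\G_t]&\le\log\frac{(m/4)^{q/2}\,\Gamma((k-q)/2)}{\Gamma(k/2)}
\le-\frac12\int_0^q\log\Big(1-\frac{2j}m-\frac CL\Big)dj\\
&\le q\kappa-m\Phi(\kappa)+Cq/L .
\end{align*}
In particular, the images almost surely remain distinct on $\G_t$. Iterate over the $L$ layers and apply \eqref{eq:en}. Since $Le^{s}=1/\epsilon$, Markov's inequality shows that, with probability at least $1-3e^{-q}$,
\[
\mathcal E:=\iint_{G\times G}\norm{h_L(x)-h_L(y)}^{-q}\,d\nu\,d\nu\le\epsilon^{-q}\exp\big(-mL\Phi(\kappa)+Cq\big).
\]
Take a cover of $K_L$ by $N$ balls of radius $\epsilon$, and subdivide the range $[1/C,C]$ of the norms into intervals of length $\epsilon$. This partitions $G$ into at most $CN/\epsilon$ parts whose images under $h_L$ have diameter at most $C\epsilon$. By the Cauchy--Schwarz inequality, $\mathcal E\ge(C\epsilon)^{-q}\epsilon/(4CN)$. Comparing the two bounds,
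\[
\log N\ge mL\Phi(\kappa)-Cq-\log(C/\epsilon)\ge mL\,\Phi(s/L)-Cms/L ,
\]
which is the claim. \hfill$\Box$

\end{document}
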